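# Quadratic Dimension Dependence of the Single-Sample Zeroth-Order Multi-Gradient Algorithm at Small Smoothing Radius

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stochastic zeroth-order multi-gradient algorithm (SZMG) of Li et al. seeks a Pareto stationary point of $M$ objectives on $\mathbb R^d$ from function values. It was reported to need $\mathcal O(d^{3/2}/\epsilon^2)$ queries per objective when the sample functions are Lipschitz, their means are smooth, and some convex combination of the objectives is bounded below. We determine its worst-case cost under these assumptions, up to a logarithm, in the following regime. Each gradient estimate uses one data sample and $q\le d$ directions, the ratio of step size to smoothing radius is fixed and at least $\sqrt d\log d$, the dimension is large, and $\epsilon$ is polynomially small. For every $M\ge2$, the cost is $\widetilde\Theta(Md^2/\epsilon^2)$. The lower bound holds for all constant step sizes and all inner-loop lengths. The regime contains parameter choices covered by the published bound, which therefore fails as stated. The proof constructs mean-zero noise that repeatedly steers the iterate to points where one-sided differences have their largest variance.

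**Keywords:** multi-objective optimization; zeroth-order optimization; lower bounds; Gaussian smoothing

**MSC:** 90C29; 90C56

## 1. Introduction

Multi-objective optimization (MOO) asks for a point at which several objectives cannot all be improved. Multi-gradient methods approach such a point by learning weights for the objectives while descending along the weighted gradient. Li et al. [1] adapted this scheme to black-box objectives. Their algorithm, SZMG, replaces each gradient by an average of one-sided Gaussian differences.

Two features of their assumptions matter here. First, only the mean objectives must be smooth, while the sample functions need only be Lipschitz. Second, only one convex combination of the objectives must be bounded below, and the algorithm is not told which. Theorem 2 of [1] gives a query bound of $\mathcal O(d^{3/2}/\epsilon^2)$ in this setting. It is natural to ask whether better tuning could make the bound linear in $d$.

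We show that the true dependence is quadratic when each estimate uses one data sample and the smoothing radius is small. It is well known that a one-sided difference can have second moment of order $d^2$ at a particular point. This does not bound the running time from below, because the large noise at such a point throws the iterate away from it. A hard instance must bring the iterate back again and again, although the mean objectives are almost linear at the relevant scale.

Write $\rho=\eta/\nu$ for the ratio of step size to smoothing radius. For one sample and $q\le d$ directions per estimate, our contributions are as follows.

- **A lower bound.** Let $d$ be large, $M\ge2$, $\rho\ge\sqrt d\log d$, and let $\epsilon$ be below an inverse polynomial in $M\rho$. Then SZMG needs $\Omega(Md^2/\epsilon^2)$ queries per objective, whatever its constant step sizes and inner-loop length.
- **A matching upper bound.** For $\rho\ge\sqrt d$, suitable step sizes achieve $\mathcal O(Md^2\log(3M\rho)/\epsilon^2)$ queries per objective.
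- **A counterexample.** Theorem 2 of [1] does not hold under its stated assumptions.

**Table 1.** Queries per objective for SZMG, with one sample per estimate, $\rho=d$, large $d$ and small $\epsilon$.

| Result | Directions | Queries |
|---|---|---|
| Claimed in [1], for fixed $M$ | $q=\sqrt d$ | $\mathcal O(d^{3/2}/\epsilon^2)$ |
| Theorem 1, for $M\ge2$ | every $q\le d$ | $\Omega(Md^2/\epsilon^2)$ |
| Theorem 2 | every $q\le d$ | $\mathcal O(Md^2\log(Md)/\epsilon^2)$ |

## 2. Related Work

### 2.1. Stochastic Multi-Gradient Methods

The multi-gradient direction [2] becomes biased when it is computed from stochastic gradients [3]. Xiao et al. [4] and Chen et al. [5] address this by updating the weights with a product of two independent Jacobian estimates. SZMG is a zeroth-order version of that update. Later analyses cover generalized smoothness [6] and sharpen the rates of stochastic multi-gradient descent [7]. They assume access to gradients, so the effect studied here does not arise.

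### 2.2. One-Sided Differences

Nesterov and Spokoiny [8] bound the second moment of the one-sided Gaussian estimator by $\mathcal O(d)$ for smooth functions at small radius, and by $\mathcal O(d^2)$ for Lipschitz functions. Duchi et al. [9] avoid the quadratic factor by smoothing twice, and Shamir [10] avoids it with central differences.

The closest recent discussion is Remark 4.5 of [11]. It attributes the factor $d^2/q$ to the nonzero mean of the difference quotient, and notes that its pointwise example gives no lower bound on the query budget. We prove a lower bound on the budget of SZMG.

### 2.3. Lower Bounds

For one objective and squared gradient norm at most $\epsilon$, Xia and Yuan [12] prove a lower bound of $\Omega(d/\epsilon^2)$ for all algorithms, provided $d\gtrsim\epsilon^{-1}\log(1/\epsilon)$. Our bound is larger by a factor $Md$, but it concerns one algorithm and the high-accuracy regime.

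## 3. Preliminaries

### 3.1. Problem Setup

Let $H=(h_1,\dots,h_M)$ be objectives on $\mathbb R^d$, $d\ge3$, observed through sample functions $H(\cdot,w)$. Let $\Delta^M$ be the probability simplex. As in [1], a run is measured by
$$
\mathcal R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal G(z_t),\qquad \mathcal G(z)=\min_{\lambda\in\Delta^M}\|\nabla H(z)\lambda\|^2 .
$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $o(1)$ refers to $d\to\infty$, uniformly in all other parameters.

### 3.2. Zeroth-Order Estimation

For a Lipschitz function $\phi$ and independent $u,u_1,\dots,u_q\sim N(0,I_d)$, put $\phi^\nu(z)=\mathbb E\phi(z+\nu u)$ and
$$
D\phi(z,u)=\frac{\phi(z+\nu u)-\phi(z)}{\nu},\qquad s[\phi](z)=\frac1q\sum_{m=1}^qD\phi(z,u_m)\,u_m .
$$
The estimator $s[\phi]$ is linear in $\phi$ and has mean $\nabla\phi^\nu$. We write $H_\nu=(h_1^\nu,\dots,h_M^\nu)$. The *offset* of $\phi$ is
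$$
a_\phi(z)=\mathbb E\,D\phi(z,u)=\frac{\phi^\nu(z)-\phi(z)}{\nu}.
$$

## 4. The SZMG Algorithm

A Jacobian estimate at $z$ draws one new sample $w$ and $q$ new directions. Its columns are $s[h_i(\cdot,w)](z)$, all computed with that sample and those directions. This is Equation (8) of [1] with $q_1=q$ and $q_2=1$. Below, $\Pi$ is Euclidean projection onto $\Delta^M$.

**Algorithm 1** (SZMG [1], with constant step sizes). Start from $z_0=0$ and any fixed $\lambda^0\in\Delta^M$. For $t=0,\dots,T-1$:

1. For $j=tK,\dots,(t+1)K-1$, draw independent Jacobian estimates $S',S''$ at $z_t$ and set
$$Y_j=S'^{\top}S''\lambda^j,\qquad \lambda^{j+1}=\Pi(\lambda^j-\beta Y_j).$$
2. Draw another estimate $S$ at $z_t$ and set $z_{t+1}=z_t-\eta S\lambda^{(t+1)K}$.

Each objective is queried $N=(2K+1)(q+1)T$ times. We use the abbreviations
$$
\rho=\eta/\nu,\qquad B=M\rho,\qquad \Lambda=\log(3B),\qquad V=Md^2/q .
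$$

## 5. Complexity Analysis

We use the assumptions of [1], with their constants set to one. The proofs are in Appendix B.

**Assumption 1.** $\mathbb E_wh_i(z,w)=h_i(z)$ for all $i$ and $z$.

**Assumption 2.** Each $h_i(\cdot,w)$ is continuously differentiable and $1$-Lipschitz. Each $\nabla h_i$ is $1$-Lipschitz.

**Assumption 3.** Some $\lambda^\circ\in\Delta^M$ satisfies $H_\nu(z_0)\lambda^\circ-\inf_zH_\nu(z)\lambda^\circ\le1$.

**Theorem 1.** *There are absolute constants $c,d_0>0$ with the following property. Let*
$$
d\ge d_0,\qquad M\ge2,\qquad 1\le q\le d,\qquad \rho\ge\sqrt d\log d,\qquad T\ge B^{250}.
$$
*For all $\eta,\beta>0$, $K\ge1$ and $\lambda^0$, with $\nu=\eta/\rho$, some instance satisfying Assumptions 1–3 has*
$$
\mathcal R_T\ \ge\ c\,d\sqrt{\frac{M}{qKT}}\ \ge\ c\,d\sqrt{\frac MN}. \tag{1}
$$

Take $M=2$, $K=1$, $q=\lceil\sqrt d\rceil$, $\eta=T^{-1/2}$, $\beta=(dT)^{-1/2}$ and $\nu=\eta/d$. Theorem 2 of [1] then asserts $\mathcal R_T=\mathcal O(d^{1/2}T^{-1/2})$, whereas (1) gives $\Omega(d^{3/4}T^{-1/2})$. The step that fails is inequality (A7) of [1]. It applies a bound for smooth functions to sample functions that are only assumed to be Lipschitz.

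**Theorem 2.** *Suppose Assumptions 1–3 hold, $K=1$, $1\le q\le d$, $\rho\ge\sqrt d$ and $T\ge CMd$. With $\eta=(d\Lambda T)^{-1/2}$, $\beta=(V\Lambda T)^{-1/2}$ and $\nu=\eta/\rho$,*
$$
\mathcal R_T\le C\,d\sqrt{\frac{M\Lambda}{qT}}. \tag{2}
$$

**Corollary 1.** *Fix $d,M,q,\rho$ as in Theorem 1, and let $0<\epsilon<B^{-250}/4$. Among all choices of $\eta,\beta,K,T$ that guarantee $\mathcal R_T\le\epsilon$ under Assumptions 1–3, the least query count satisfies*
$$
c\,\frac{Md^2}{\epsilon^2}\le N\le C\,\frac{Md^2\Lambda}{\epsilon^2}.
$$

## 6. The Hard Instance

### 6.1. The Noise

Write $z=(y,y',\theta)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Choose disjoint sets $I_1,I_2$ of $k=\lfloor(d-2)/2\rfloor$ coordinates of $\theta$. Define
$$
R_\omega(z)=\frac1{\sqrt k}\sum_{j\in I_\omega}\cos\frac{\omega\theta_j}{\nu}\quad(\omega=1,2),\qquad R=(R_1,R_2),\qquad \psi=\nu R_1 .
$$
Gaussian smoothing acts on $R$ by $R^\nu=JR$, where $J=\operatorname{diag}(e^{-1/2},e^{-2})$. The function $\psi$ is $1$-Lipschitz, and
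$$
a_\psi=-(1-e^{-1/2})R_1. \tag{3}
$$
Thus the offset has the largest possible order, $\sqrt d$, when the phases $\theta_j/\nu$ are partly aligned.

We align them by noise, in the spirit of noise-induced synchronization of oscillators [13]. Ascending $\psi$ is unsuitable, since its own offset injects more noise as the alignment grows. The second frequency lets us build a steering function whose offset nearly vanishes along the path.

Let $\varphi(r)=2r_1+r_2/2$ and $\mathcal C=\{r\in\mathbb R_{\ge0}^2:r_1/2\le r_2\le2r_1\}$. Since $2e^{-3/2}<1/2$, the cones $\mathcal C$ and $J\mathcal C$ are separated by a positive angle. The function equal to $\varphi$ on $\mathcal C$ and to $\varphi\circ J^{-1}$ on $J\mathcal C$ is therefore $C$-Lipschitz. Extend it to $\mathbb R^2$ with the same Lipschitz constant, and convolve with a smooth symmetric probability kernel supported in the unit disc. The result $F$ satisfies
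$$
F(r)=\begin{cases}\varphi(r)&\text{if the unit disc about $r$ lies in }\mathcal C,\\ \varphi(J^{-1}r)&\text{if the unit disc about $r$ lies in }J\mathcal C.\end{cases} \tag{4}
$$
The steering function is $\Phi=\nu F\circ R$, which is $C$-Lipschitz.

Let $\tau>0$ be a small absolute constant, fixed in Lemma A2, and set
$$
n=\lceil k/q\rceil,\qquad p=\frac1{10n},\qquad \gamma=\frac{\tau q}{\sqrt k}.
$$
Then $p\asymp q/d$ and $\tau\sqrt k\le n\gamma\le4\tau\sqrt k$. Define a random function $\xi$ by Table 2.

**Table 2.** The distribution of $\xi$.

| Value | Probability | Purpose |
|---|---|---|
| $-(\gamma/\rho)\Phi$ | $1-5p$ | steers the phases |
| $\frac{1-5p}{p}(\gamma/\rho)\Phi$ | $p$ | makes the mean zero |
| $\pm y/2$ | $p$ each | randomizes the phases |
| $\pm\psi/2$ | $p$ each | produces a large offset |

Since $\gamma/(p\rho)\le C\sqrt d/\rho=o(1)$, for large $d$ we have
$$
\mathbb E\xi\equiv0,\qquad \operatorname{Lip}(\xi)\le\tfrac12,\qquad \mathbb E\operatorname{Lip}(\xi)^2\le Cq/d. \tag{5}
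$$

### 6.2. The Objectives

Let $\chi$ satisfy $\chi'(y)=\max\{-1,\min\{1,y+1\}\}$. For $0<\alpha\le\kappa\le1/8$, put
$$
h_1(z)=\alpha\chi(y),\qquad h_i(z)=\kappa(y'-y)\quad(i\ge2). \tag{6}
$$
The *noiseless instance* observes these functions exactly. The *noisy instance* has $\kappa=1/8$ and
$$
h_1(\cdot,w)=h_1+\xi,\qquad h_i(\cdot,w)=h_i+\xi+\varsigma_i\psi/4\quad(i\ge2),
$$
where the $\varsigma_i$ are uniform signs, independent of each other and of $\xi$.

Both instances satisfy Assumptions 1 and 2. Assumption 3 holds with $\lambda^\circ=e_1$, because $h_1^\nu$ is $\alpha$-Lipschitz and is minimized at $y=-1$. Taking inner products with $(1,2,0)/\sqrt5$ shows that
$$
\mathcal G(z)\ge\alpha^2/5\qquad\text{whenever }y\ge0. \tag{7}
$$

Write $x=1-\lambda_1$, $G=\nabla H_\nu(z)$ and $g_i=\nabla h_i^\nu(z)$. Then $G\lambda=g_1+x(g_2-g_1)$, and $\mu=\langle g_2-g_1,G\lambda\rangle$ satisfies
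$$
\kappa^2x-2\kappa\alpha\le\mu\le5\kappa^2x+2\kappa\alpha. \tag{8}
$$
The expected change of $y$ in one step is at least $\eta(\kappa x-\alpha)$. The main part of the proof shows that noise in the weights keeps $x$ of order $\sqrt{\beta V}$. If $\alpha$ is a small multiple of this, the iterate drifts into the region (7).

## 7. Discussion

The extra factor $d$ requires both weight learning and one-sided differences.

- If $\lambda^\circ$ is known, one can take $\lambda^0=\lambda^\circ$ and $\beta=0$. The terms containing $\beta$ in (A10) then disappear, and $q=1$ gives $\mathcal O(d\Lambda/\epsilon^2)$ queries.
- With central differences, as in [10], the difference quotient is $1$-Lipschitz in $u$ and has mean zero. The upper bounds in Lemma A1 then hold with zero offsets. The proof of Theorem 2, with retuned step sizes, gives $\mathcal O(Md/\epsilon^2)$ queries.

The lower bound has several limits. It concerns SZMG with constant step sizes, so it does not address the decreasing inner steps in Theorem 1 of [1]. It does not cover several data samples per estimate or $\rho<\sqrt d\log d$. The hard instance depends on the algorithm's parameters, and its samples oscillate at scale $\nu$, so uniformly smooth samples are not covered either. We have not optimized $d_0$ or the exponent $250$, and we make no claim about typical practical performance.

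## 8. Conclusions

With one sample per estimate and a small smoothing radius, the high-accuracy query complexity of SZMG in large dimension is $\widetilde\Theta(Md^2/\epsilon^2)$ for $M\ge2$. In this regime, no choice of constant step sizes, inner-loop length or $q\le d$ lowers that order. The dependence on the data batch size remains open.

## Appendix A. Auxiliary Lemmas

**Lemma A1.** *Let $q\le d$ and let $\phi$ be $1$-Lipschitz. Put $a=a_\phi(z)$, $g=\nabla\phi^\nu(z)$ and $s=s[\phi](z)$.*

*(i) $|a|\le\sqrt d$ and $\|s\|_{L^4}\le Cd$.*

*(ii) $\mathbb Ess^\top\preceq gg^\top+C(1+a^2)I/q$ and $\mathbb E\|s\|^2\ge(d-2)a^2/q$.*

*(iii) Let $s',s''$ be independent estimates at $z$ of random $1$-Lipschitz functions $\phi',\phi''$. With $A'=1+\mathbb Ea_{\phi'}(z)^2$ and $A''=1+\mathbb Ea_{\phi''}(z)^2$,*
$$
\mathbb E\langle s',s''\rangle^2\le1+\frac{C(A'+A'')}q+\frac{CdA'A''}{q^2}\le\frac{Cd^2A''}{q^2}.
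$$

**Proof.** Part (i) follows from $|D\phi|\le\|u\|$.

The map $u\mapsto D\phi(z,u)$ is $1$-Lipschitz, so Gaussian concentration gives $\|D\phi-a\|_{L^4}\le C$. By Cauchy–Schwarz, $\mathbb E[(D\phi)^2\langle e,u\rangle^2]\le C(1+a^2)$ for every unit vector $e$. Also $a^2\le\mathbb E[(D\phi)^2\|u\|^2]\,\mathbb E\|u\|^{-2}$, and $\mathbb E\|u\|^{-2}=1/(d-2)$. Part (ii) now follows from
$$
\mathbb Ess^\top=(1-1/q)gg^\top+q^{-1}\mathbb E[(D\phi)^2uu^\top].
$$
For (iii), apply (ii) to $\mathbb E\langle s',s''\rangle^2=\operatorname{tr}(\mathbb Es's'^\top\,\mathbb Es''s''^\top)$ and use $A'\le2d$. ∎

In particular, when $\rho\ge\sqrt d$, we have conditionally on the past
$$
\|Y_j\|_{L^4}\le C\sqrt M\,d^2\le CB^4. \tag{A1}
$$

**Lemma A2** (alignment). *Let $d\ge d_0$, $q\le d$ and $\rho\ge\sqrt d\log d$. Suppose $z_{t+1}=z_t-\eta\,s[\xi_t+f_t](z_t)$. Here $f_t$ is a random Lipschitz function, $\xi_t$ is a copy of $\xi$, and $\xi_t$ and the directions are drawn independently of the past and of $f_t$. Then, for every $t\ge2n$,*
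$$
\Pr\big(R_1(z_t)\ge c\sqrt d\big)\ge c-\sum_{i=t-2n}^{t-1}\Pr\big(\operatorname{Lip}(f_i)>\rho^{-4}\big).
$$

**Proof.** From time $t-2n$ onward, couple the process with one in which $f_i$ is replaced by zero whenever $\operatorname{Lip}(f_i)>\rho^{-4}$. This accounts for the sum, so we may assume $\operatorname{Lip}(f_i)\le\rho^{-4}$. Rescaling arguments and values by $\nu$, we may also assume $\nu=1$ and $\eta=\rho$.

Put $Q_\omega=k^{-1}\sum_{j\in I_\omega}\cos(2\omega\theta_j)$. Then
$$
\langle\nabla R_\omega,\nabla(\varphi\circ R)\rangle=1-Q_\omega. \tag{A2}
$$
Both $R_\omega$ and $\sqrt kQ_\omega$ have gradient norm at most $4$ and Hessian norm at most $16/\sqrt k$. The constants in Steps 1 and 2 do not depend on $\tau$.

*Step 1: one steering step.* Suppose the current point satisfies
$$
R_1,R_2\ge\frac5{6\tau},\qquad \frac57\le\frac{R_2}{R_1}\le\frac75,\qquad |Q_1|,|Q_2|\le\frac1{20}, \tag{A3}
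$$
and that $\xi=-(\gamma/\rho)\Phi$. The increment is $\Delta z=(\gamma/q)\sum_mb(u_m)u_m$, where $b=D\Phi-(\rho/\gamma)Df$.

Let $Z=R(z+u)-JR(z)$. It has mean zero, and each of its fixed moments is bounded by Gaussian concentration. For small $\tau$, (4) and (A3) give $F(R)=\varphi(R)=F(JR)$. They also give $D\Phi=\varphi(J^{-1}Z)$ when $\|Z\|\le c/\tau$. Otherwise both sides are at most $C\|Z\|\le C\tau\|Z\|^2$ in absolute value. Moreover $\|(\rho/\gamma)Df\|_{L^8}\le Cd/(\tau\rho^3)\le\tau$ for large $d$. Hence
$$
\|b-\varphi(J^{-1}Z)\|_{L^8}\le C\tau,\qquad\|b\|_{L^8}\le C.
$$
Gaussian integration by parts gives $\mathbb E[\varphi(J^{-1}Z)u]=\nabla(\varphi\circ R)(z)$. Since the $q$ summands are independent,
$$
\|\mathbb E\Delta z-\gamma\nabla(\varphi\circ R)\|\le C\tau\gamma,\qquad \operatorname{Cov}(\Delta z)\preceq\frac{C\gamma^2}qI,\qquad \mathbb E\|\Delta z\|^4\le\frac{C\gamma^4d^2}{q^2}.
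$$
The second-order Taylor remainder of $R_\omega$ therefore has $L^2$ norm at most $C\gamma^2d/(q\sqrt k)\le C\tau\gamma$. The same holds for $\sqrt kQ_\omega$. By (A2), for small $\tau$,
$$
|\mathbb E\Delta R_\omega-\gamma|\le\frac\gamma{12},\qquad \operatorname{Var}(\Delta R_\omega)\le C\gamma^2\Big(\frac1q+\tau^2\Big),\qquad \mathbb E|\Delta Q_\omega|\le\frac{C\gamma}{\sqrt k}. \tag{A4}
$$

*Step 2: a run of steering steps.* Call a point *ready* if $|R_\omega-1/\tau|\le1$ and $|Q_\omega|\le1/100$ for both $\omega$. Start from a ready point and take at most $2n$ steering steps. Put $L_j=1/\tau+j\gamma$. Stop at the first $j$ for which $|R_\omega-L_j|>L_j/6$ or $|Q_\omega|>1/20$ for some $\omega$. Condition (A3) holds before this time.

By (A4) and Markov's inequality, the probability of stopping because of some $Q_\omega$ is at most $Cn\gamma/\sqrt k\le C\tau$.

The initial error and the accumulated drift error of $R_\omega$ total at most $L_j/12$. Stopping because of $R_\omega$ thus requires its stopped martingale part to exceed $L_j/12$ in absolute value. The Hájek–Rényi–Chow inequality [14] states that a square-integrable martingale $X_j$ with $X_0=0$ satisfies
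$$
\Pr(\exists j:|X_j|\ge l_j)\le\sum_j\mathbb E(X_j-X_{j-1})^2/l_j^2
$$
for positive nondecreasing $l_j$. Since $\sum_{j\ge1}\gamma^2/L_j^2\le\min\{\gamma\tau,2\}$, this probability is at most $C(\gamma\tau/q+\tau^2)\le C\tau^2$.

Fix $\tau$ so that the total stopping probability is at most $1/2$. After any given number $j\in[n,2n]$ of steering steps, we then have $R_1\ge\frac56\tau\sqrt k$ with probability at least $1/2$.

*Step 3: becoming ready.* From an arbitrary point, take a step with $\xi=y/2$, and first omit $f$. Given the $y$-components of the directions, the coordinates of $\theta$ receive independent centered Gaussian increments. Their variance is $\rho^2X/(4q^2)$, where $X$ is chi-squared with $q$ degrees of freedom. With probability at least $c$ we have $X\ge q/4$, and the variance is then at least $(\log d)^2/16$.

By the Fourier series of the wrapped Gaussian, the law of $\theta$ modulo $2\pi$ is then within $Cd\,e^{-(\log d)^2/32}=o(1)$ of uniform in total variation. Under the uniform law, $R$ converges in distribution to $N(0,I_2/2)$, and $Q_\omega\to0$ in probability. So with probability at least $c$, both $|R_\omega-1/\tau|\le1/2$ and $|Q_\omega|\le1/200$ hold for $\omega=1,2$.

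Restoring $f$ moves the point by at most $\rho^{-3}d=o(1)$ in expectation. The new point is therefore ready with probability at least $c$.

*Step 4: combining the steps.* For $n\le j<2n$, let $E_j$ be the event that $\xi_{t-j-1}=y/2$ and the next $j$ samples are steering samples. These events are disjoint. Each has probability $p(1-5p)^j\ge p/4$, so their union has probability at least $1/40$. Conditioning on $E_j$ leaves each new set of directions Gaussian and independent of the past. Steps 3 and 2 give $\Pr(R_1(z_t)\ge c\sqrt d\mid E_j)\ge c$. ∎

**Lemma A3** (weight fluctuations). *Take $d,M,q,\rho,T$ as in Theorem 1. Put $\sigma^2=\beta V$, and suppose $\beta\le B^{-20}$ and $\beta KT\ge\sigma^{-2}$. There are absolute constants $c_1,c_2>0$ such that, on every noisy instance with $\alpha\le c_1\sigma$, the variables $x_j=1-\lambda_1^j$ satisfy*
$$
\|x_j\|_{L^4}\le C(\sigma+e^{-c\beta j})\quad(j\ge0),\qquad \mathbb Ex_j\ge c_2\sigma\quad(j\ge KT/2).
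$$

**Proof.** We have $d\le V\le B^4$, so $\sigma\le B^{-8}$. Assume $\alpha\le\sigma$ throughout. Let $P$ be the orthogonal projector onto vectors with coordinate sum zero. For one update, write
$$
v=\lambda-e_1,\qquad W=\|v\|^2\in[x^2,2x^2],\qquad \zeta=-\beta PY,\qquad \Gamma=2\langle v,\zeta\rangle+\|\zeta\|^2.
$$
A superscript $+$ denotes the value after the update, so $\lambda^+=\Pi(\lambda+\zeta)$. Let $\mathbb E_j$ denote expectation given the past. Then
$$
\mathbb E_j\langle v,\zeta\rangle=-\beta x\mu,\qquad \mathbb E_j\zeta_1=\beta(1-1/M)\mu. \tag{A5}
$$

*Step 1: the upper bound.* The weighted sample function is $\xi+f$, where $f$ is independent of $\xi$ and $\operatorname{Lip}(f)\le\alpha+x$. By (5) and Lemma A1(i), its mean squared offset is at most $C(q+dx^2)$. Lemma A1(iii) gives $\mathbb E_j\|Y\|^2\le CV+CB^6W$. Together with (8), (A1) and (A5), this yields
$$
\mathbb E_j\Gamma\le-c\beta W+C\beta\sigma^2,\qquad \mathbb E_j\Gamma^2\le C\beta\sigma^2W+C\beta^2B^6W^2+C\beta^4B^{16}.
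$$
We have $0\le W^+\le W+\Gamma$ and $\beta^4B^{16}\le\beta\sigma^4$. Young's inequality therefore gives
$$
\mathbb E_j(W^+)^2\le(1-c\beta)W^2+C\beta\sigma^4.
$$
Iteration proves the first claim. Since $\beta KT\ge\sigma^{-2}$, it follows that $\|x_j\|_{L^4}\le C\sigma$ for $j\ge KT/8$.

*Step 2: the noise is large.* Let $j\ge KT/4$ and $t=\lfloor j/K\rfloor$. Then $t-2n\ge T/8$. By Step 1, the sum in Lemma A2 is at most $Cn\sigma^4\rho^{16}=o(1)$. By (3), with probability at least $c$ we have $a_\psi(z_t)^2\ge cd$.

Condition on such a past, and let $\Sigma=\mathbb E\,s[\psi]s[\psi]^\top$ at $z_t$. Average first over the signs $\varsigma_i$ in $S'$. Then keep only the two values $\xi=\pm\psi/2$ in $S''$ and average over their sign. This gives
$$
\mathbb E_j\|PY\|^2\ge\frac{(M-1)^2}{16M}\,\mathbb E_j\langle s'[\psi],S''\lambda\rangle^2\ge cMp\operatorname{tr}(\Sigma^2).
$$
By Lemma A1(ii), $\operatorname{tr}(\Sigma^2)\ge(\operatorname{tr}\Sigma)^2/d\ge cd^3/q^2$. Since $p\asymp q/d$,
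$$
\mathbb E\|\zeta\|^2\ge c\beta^2V=c\beta\sigma^2\qquad(j\ge KT/4). \tag{A6}
$$

*Step 3: the effect of projection.* The optimality conditions for $\Pi$ give $\lambda^+=\lambda+\zeta+P\ell$, where $\ell\ge0$ and $\langle\ell,\lambda^+\rangle=0$. With $\bar\ell=\|\ell\|_1/M$, it follows that
$$
W^+=W+\Gamma-2\ell_1-\|P\ell\|^2,\qquad x^+=x-\zeta_1-\ell_1+\bar\ell .
$$
Also $\|P\ell\|\le\min\{\|\zeta\|,M\bar\ell\}$. Put $\delta=\beta B^8$ and $\vartheta=M\delta$, so that $\vartheta\le\sigma/B$. Treating $\|\zeta\|\le\delta$ and $\|\zeta\|>\delta$ separately gives $\|P\ell\|^2\le\vartheta\bar\ell+\|\zeta\|^4/\delta^2$. Hence $\Psi=W+\vartheta x$ satisfies
$$
\Psi^+\ge\Psi+\Gamma-\vartheta\zeta_1-3\ell_1-\|\zeta\|^4/\delta^2. \tag{A7}
$$
For $j\ge KT/4$, each of the last three terms has expectation $o(\beta\sigma^2)$:

- By (8) and (A5), $|\vartheta\mathbb E\zeta_1|\le C\vartheta\beta\sigma$.
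- Some coordinate of $\ell$ vanishes, and $\ell_1>0$ forces $x^+=1$. Thus $\ell_1\le2\|\zeta\|\mathbf 1\{x^+=1\}$. Hölder's inequality, (A1) and Step 1 give $\mathbb E\ell_1\le C\beta B^4\sigma^3$.
- By (A1), $\mathbb E\|\zeta\|^4/\delta^2\le C\beta^2=C\beta\sigma^2/V$.

*Step 4: the lower bound.* Combining (8) and (A5)–(A7), for $j\ge KT/4$ we obtain
$$
\mathbb E\Psi^+\ge(1-C\beta)\mathbb E\Psi+c\beta\sigma^2-C\beta\alpha^2.
$$
Choose $c_1$ so that the last term is at most half of the preceding one in absolute value. Iteration gives $\mathbb E\Psi_j\ge c\sigma^2$ for $j\ge KT/2$. Since $\vartheta\mathbb Ex_j=o(\sigma^2)$, we get $\mathbb Ex_j^2\ge c\sigma^2$. The second claim follows from $\mathbb Ex_j^2\le(\mathbb Ex_j)^{2/3}(\mathbb Ex_j^4)^{1/3}$ and Step 1. ∎

**Lemma A4** (offsets along a run). *Suppose Assumption 2 holds, $q\le d$ and $\rho\ge\sqrt d$. Let $a_t$ be the offset at $z_t$ of the weighted sample function used to compute $z_{t+1}$. Then $\sum_{t<T}\mathbb Ea_t^2\le C(d+q\Lambda T)$.*

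**Proof.** We first show that if $\phi$ is $C^1$ and $1$-Lipschitz, and $X\sim N(z,r^2I)$ with $r\ge\nu\sqrt d$, then
$$
\Pr(|a_\phi(X)|>h)\le Ce^{-ch^2}\qquad(h>0). \tag{A8}
$$
We use the Gaussian rotation argument of Maurey and Pisier [15]. Write $X=z+rv$, $v_\theta=v\cos\theta+u\sin\theta$ and $\theta_*=\arctan(\nu/r)$. Then $rv+\nu u=\sqrt{r^2+\nu^2}\,v_{\theta_*}$, so
$$
|D\phi(X,u)|\le\frac r\nu\int_0^{\theta_*}\big|\langle\nabla\phi(z+rv_\theta),\dot v_\theta\rangle\big|\,d\theta+\frac{\|v_{\theta_*}\|}{2\sqrt d}.
$$
The vectors $v_\theta$ and $\dot v_\theta$ are independent standard Gaussians, and $r\theta_*/\nu\le1$. The right side thus has $L^m$ norm at most $2\sqrt m$ for all $m\ge2$. By Jensen's inequality, so does $a_\phi(X)$. This proves (A8).

Write $z_{t+1}=z_t-(\eta/q)U_tb_t$, where $U_t$ holds the directions and $b_t\in\mathbb R^q$ holds the difference quotients. Call step $t$ *large* if $\|b_t\|\ge2q$. Given the past and the sample $w_t$, the entries of $b_t$ are independent, with mean $a_t$ and variance at most one. If $a_t^2\ge16q$, Chebyshev's inequality for their average shows that the step is large with probability at least $3/4$. Hence
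$$
\mathbb Ea_t^2\le16q+\tfrac43\,\mathbb E\big[a_t^2\mathbf 1\{t\text{ is large}\}\big]. \tag{A9}
$$

Fix $i<t$ with $t-i\le d$. Except with probability $d^{-3}$, all columns of $U_i,\dots,U_{t-1}$ have norm at most $d^3$. In that case the entries of $b_i,\dots,b_{t-1}$ lie in $[-d^3,d^3]$. Round these entries to a grid of mesh $(\rho d^4)^{-1}$. The point
$$
\hat z=z_i-\frac\eta q\sum_{j=i}^{t-1}U_j\hat b_j
$$
is within $\nu$ of $z_t$, so every offset changes by at most $2$. There are at most $e^{Cq\Lambda(t-i)}$ rounded arrays. If step $i$ is large, then $\|\hat b_i\|\ge q$.

For each *fixed* array with $\|\hat b_i\|\ge q$, the point $\hat z$ is an isotropic Gaussian given $(z_i,w_t)$. Its standard deviation is at least $\eta\ge\nu\sqrt d$. Apply (A8) and take a union bound over these arrays and the $M$ functions in $H(\cdot,w_t)$. Since $a_t$ is a convex combination of their offsets, a sufficiently large constant $C_1$ satisfies
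$$
\Pr\big(i\text{ is large and }a_t^2>C_1q\Lambda(t-i)\big)\le2d^{-3}.
$$
For $t-i>d$ this event is empty, because $a_t^2\le d$.

Now compare each large step with the preceding large step. The gaps between them sum to at most $T$. The first large step contributes at most $d$, and the exceptional events contribute at most $T\cdot d\cdot d\cdot2d^{-3}$ in expectation. Summing (A9) completes the proof. ∎

## Appendix B. Proofs of the Results in Section 5

**Proof of Theorem 1.** Put $r_*=\sqrt{V/(KT)}$. We must show $\mathcal R_T\ge cr_*$.

*Case 1: $r_*\le d^2/T$.* Give all objectives the same sample function. It equals $\sin y$ with probability $1/2$, and $\pm y'$ with probability $1/4$ each. The assumptions hold, the weights have no effect, and $\mathcal G=\cos^2(y)/4$.

If $\eta\le d^{-4}$, then $\mathbb E\|z_t\|\le\eta td\le1/d$ for $t\le d^2$, so $\mathcal R_T\ge cd^2/T$.

If $\eta>d^{-4}$, then in each step, with probability at least $c$, the coordinate $y$ receives a conditionally Gaussian centered increment of variance at least $d^{-10}$. For $X\sim N(0,s^2)$ we have $\mathbb E\cos^2(y+X)\ge(1-e^{-2s^2})/2$. Hence $\mathcal R_T\ge cd^{-10}\ge cd^2/T$.

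In the remaining cases $r_*>d^2/T$, and we use the objectives (6). Let $l$ bound the Lipschitz constants of the samples, and let $y_t$ be the first coordinate of $z_t$. Splitting $y_t$ into its drift and martingale parts gives
$$
\mathbb Ey_t\ge\eta\Big(\kappa\sum_{i=1}^t\mathbb Ex_{iK}-\alpha t\Big),\qquad \|y_t\|_{L^2}\le\eta\Big(\kappa\sum_{i=1}^t\|x_{iK}\|_{L^2}+\alpha t+Cld\sqrt t\Big).
$$
When $\mathbb Ey_t>0$, Cauchy–Schwarz and (7) give
$$
\mathbb E\mathcal G(z_t)\ge\frac{\alpha^2}5\Pr(y_t\ge0)\ge\frac{\alpha^2}5\,\frac{(\mathbb Ey_t)^2}{\mathbb Ey_t^2}.
$$
We apply these bounds for $t\ge3T/4$.

*Case 2: $r_*/V\le\beta\le B^{-20}$.* Here $\sigma^2=\beta V\ge r_*$ and $\beta KT\ge\sigma^{-2}$. Use the noisy instance with $\alpha=\sigma\min\{c_1,\kappa c_2/8\}$. Lemma A3 gives $\mathbb Ey_t\ge c\eta T\sigma$ and
$$
\|y_t\|_{L^2}\le C\eta\Big(T\sigma+\frac1{\beta K}+d\sqrt T\Big)\le C\eta T\sigma.
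$$
The last inequality uses $1/(\beta K)\le T\sigma^2$ and $\sigma^2>d^2/T$. Hence $\mathcal R_T\ge c\sigma^2\ge cr_*$.

*Case 3: $\beta<r_*/V$.* Relabel the objectives so that $\lambda_1^0\le1/2$. Use the noiseless instance with $\kappa^2=c_3r_*$ and $\alpha=\kappa/8$, where $c_3$ is a small constant. Then $\beta\kappa^2KT\le c_3$. Nonexpansiveness of $\Pi$ and the rescaled bound (A1) give
$$
\mathbb E\|\lambda^j-\lambda^0\|^2\le j\big(8\beta\kappa^2+C\beta^2\kappa^4B^8\big)\le Cc_3\le\tfrac1{16}.
$$
Thus $\mathbb Ex_j\ge1/4$ for all $j$. It follows that $\mathbb Ey_t\ge\eta\kappa t/8$ and $\|y_t\|_{L^2}\le C\eta\kappa t$. Hence $\mathcal R_T\ge c\kappa^2\ge cr_*$.

*Case 4: $\beta>B^{-20}$.* Use the noisy instance with $\alpha=o(1)$, chosen below. Condition on the past and on the event that $S''$ uses $\xi=y/2$. The difference $X=(Y_j)_1-(Y_j)_2$ then has mean at least $\kappa/2-2\kappa^2-C\alpha\ge1/40$ and second moment at most $Cd^4$. By the Paley–Zygmund inequality, $\Pr(X\ge1/80)\ge cp/d^4\ge cd^{-5}$.

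If $\lambda_1^{j+1}=0$, then $x_{j+1}=1$. Otherwise, the optimality conditions for $\Pi$ give
$$
2x_{j+1}\ge(\lambda_2^{j+1}-\lambda_2^j)-(\lambda_1^{j+1}-\lambda_1^j)\ge\beta X.
$$
So $\mathbb Ex_{j+1}\ge c_4B^{-30}$ for all $j$, with $c_4$ independent of $\alpha$. Take $\alpha=\kappa c_4B^{-30}/2$. Then $\mathbb Ey_t\ge\eta\alpha t$ and $\|y_t\|_{L^2}\le C\eta t$. Hence $\mathcal R_T\ge c\alpha^4\ge cB^{-120}$. This suffices, since $r_*\le B^2T^{-1/2}\le B^{-123}$. ∎

**Proof of Theorem 2.** Write $z_{t+1}=z_t-\eta s_t$. Lemmas A1(ii) and A4 give $T^{-1}\sum_t\mathbb E\|s_t\|^2\le Cd\Lambda$.

The vector $Y_t$ uses $\lambda^t$, whereas $a_t$ uses $\lambda^{t+1}$. For a given sample, the two offsets differ by at most $\sqrt{Md}\,\beta\|Y_t\|$. By Lemma A1(iii),
$$
\mathbb E\|Y_t\|^2\le\frac{CMd^2}{q^2}\big(1+\mathbb Ea_t^2+Md\beta^2\,\mathbb E\|Y_t\|^2\big).
$$
For the stated $\beta$ and $T\ge CMd$, the last term can be absorbed on the left. Lemma A4 then gives $T^{-1}\sum_t\mathbb E\|Y_t\|^2\le CV\Lambda$.

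The rest is the descent argument of [1,4]. Let $G_t=\nabla H_\nu(z_t)$. Smoothness and Assumption 3 give
$$
\sum_t\mathbb E\langle G_t\lambda^\circ,G_t\lambda^{t+1}\rangle\le\frac1\eta+\frac\eta2\sum_t\mathbb E\|s_t\|^2.
$$
Replacing $\lambda^{t+1}$ by $\lambda^t$ changes each inner product by at most $\sqrt M\beta\|Y_t\|\le\beta(M+\|Y_t\|^2)$. Nonexpansiveness of $\Pi$ gives
$$
\sum_t\mathbb E\langle G_t(\lambda^t-\lambda^\circ),G_t\lambda^t\rangle\le\frac1\beta+\frac\beta2\sum_t\mathbb E\|Y_t\|^2.
$$
Finally, $\mathcal G(z_t)\le2\|G_t\lambda^t\|^2+2\nu^2d$, and $\nu^2d\le\eta^2\le\eta$. Adding the two inequalities yields
$$
\mathcal R_T\le C\Big(\frac1{\eta T}+\eta d\Lambda+\frac1{\beta T}+\beta V\Lambda\Big). \tag{A10}
$$
The stated step sizes give (2), because $V\ge d$. ∎

**Proof of Corollary 1.** The instance of Case 1 has $\mathcal R_T\ge\mathcal G(z_0)/T=1/(4T)$. A guarantee of accuracy $\epsilon$ therefore requires $T\ge B^{250}$, and Theorem 1 gives the lower bound. For the upper bound, apply Theorem 2 with $T=\lceil CV\Lambda/\epsilon^2\rceil$. ∎

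## References

1. Li, Z.; Wu, Q.; Zhang, M.; Wang, L.; Ge, Y.; Wang, G. Stochastic Zeroth-Order Multi-Gradient Algorithm for Multi-Objective Optimization. *Mathematics* **2025**, *13*, 627.
2. Désidéri, J.A. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.* **2012**, *350*, 313–318.
3. Liu, S.; Vicente, L.N. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. *Ann. Oper. Res.* **2024**, *339*, 1119–1148.
4. Xiao, P.; Ban, H.; Ji, K. Direction-oriented Multi-objective Learning: Simple and Provable Stochastic Algorithms. NeurIPS, 2023.
5. Chen, L.; Fernando, H.D.; Ying, Y.; Chen, T. Three-Way Trade-Off in Multi-Objective Learning: Optimization, Generalization and Conflict-Avoidance. *J. Mach. Learn. Res.* **2024**, *25*, 193:1–193:53.
6. Zhang, Q.; Xiao, P.; Zou, S.; Ji, K. MGDA Converges under Generalized Smoothness, Provably. arXiv:2405.19440.
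7. Chen, L. Improved Convergence Rates for Stochastic Multi-Gradient Descent which Close the Gap: A Proof by AI. arXiv:2607.18174.
8. Nesterov, Y.; Spokoiny, V. Random Gradient-Free Minimization of Convex Functions. *Found. Comput. Math.* **2017**, *17*, 527–566.
9. Duchi, J.C.; Jordan, M.I.; Wainwright, M.J.; Wibisono, A. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory* **2015**, *61*, 2788–2806.
10. Shamir, O. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *J. Mach. Learn. Res.* **2017**, *18*, 52:1–52:11.
11. Stochastic variance reduction methods for bilevel learning in inverse problems. arXiv:2612.40397.
12. Xia, Y.; Yuan, X.-T. On Global Joint Lower Bounds in Zeroth-Order Nonconvex Optimization. arXiv:2610.19652.
13. Teramae, J.; Tanaka, D. Robustness of the noise-induced phase synchronization in a general class of limit cycle oscillators. *Phys. Rev. Lett.* **2004**, *93*, 204103.
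14. Chow, Y.S. A martingale inequality and the law of large numbers. *Proc. Amer. Math. Soc.* **1960**, *11*, 107–111.
15. Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*; Lecture Notes in Mathematics 1206; Springer, 1986; pp. 167–241.
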